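# Support Size and Rank of Least Squares under Simplex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares over the probability simplex, or over the $m\times m$ density matrices, adapts to a sparse or low-rank target as far as estimation error is concerned. We show that, under Gaussian noise, this adaptation does not extend to the support size or the rank, and we determine the gap. Suppose the target has rank $r=o(m)$ and its non-zero eigenvalues dominate the noise level. With $n\ge(6+\eta)rm$ Gaussian measurements, the least squares estimator then has rank $(c_*+o(1))\,r^{3/5}m^{2/5}$, where $c_*=\frac{2}{3\pi}(\frac{15\pi}{2})^{3/5}$. Under analogous assumptions, the support size for an $s$-sparse vector in $\mathbb R^p$ is $(2+o(1))\,s\log(p/s)$. A fixed convex symmetric regularizer can lower these values to first order only by inflating the error by an unbounded factor. For general designs with restricted strong convexity and a noise gradient of the usual size, extreme minimizers have rank $O(\sqrt{rm})$ in probability, and we construct a design attaining this order.

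The results for Gaussian designs rest on a non-asymptotic comparison inequality. Least squares with any closed convex penalty of bounded domain is, when its residual is non-zero, exactly a denoiser applied to a certain noise vector. We show that the density of this vector is at most $4\sqrt n$ times the standard Gaussian density. In the regimes above, the factor is a constant outside an event of vanishing probability.

## 1 Introduction

We consider the linear model
$$Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\quad \sigma>0, \tag{1}$$
with an $s$-sparse target in the simplex $\Delta^p=\{\beta\in\mathbb R^p_+:\mathbf 1^\top\beta=1\}$. We also consider its matrix counterpart from quantum state tomography, where the target $B^*$ has rank $r$ and belongs to
$$\boldsymbol\Delta^m=\{B\in\mathbb C^{m\times m}:B=B^H,\ B\succeq0,\ \operatorname{tr}B=1\}.$$

Li, Rangapuram and Slawski (2016) show that empirical risk minimization (ERM) over these sets attains the error rates of the lasso and of nuclear norm regularization, with no tuning parameter. They caution that its support size or rank may be much larger than that of the target, and this motivates their two-stage and non-convex methods. They do not quantify the excess. Three questions arise.

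- *Worst case.* How large can the support size and the rank be under the conditions that give their error bounds?
- *Typical case.* How large are they for random measurements, in particular when $n$ is far below the ambient dimension?
- *Convex remedies.* They observe that a convex regularizer cannot prefer all vertices of the simplex to its barycentre. Can it nevertheless make the estimator sparser?

**Related work.** For complete isotropic measurements, ERM is the projection of a noisy matrix onto $\boldsymbol\Delta^m$. Scholten and Blume-Kohout (2018) approximate the truncation level of this projection by means of the semicircle law; see also Acharya, Kypraios and Guţă (2019). The exponent $2/5$ for denoising is implicit in that calculation, and Proposition 6 is a rigorous version of it. The same exponent has been predicted for vector spin glasses (Hastings, 2000; Aspelmeier and Moore, 2004).

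For general measurements, counting dimensions shows that extreme minimizers have rank $O(\sqrt n)$ (Pataki, 1998). Amelunxen and Bürgisser (2015) give the rank distribution for Gaussian semidefinite programs without a planted solution. We know of no earlier determination of the order of the rank of ERM from $n\ll m^2$ noisy measurements.

The usual link between Gaussian designs and denoising is the min-max theorem of Gordon (1988). It yields precise error asymptotics (Stojnic, 2013; Thrampoulidis, Oymak and Hassibi, 2015; Han, 2023). For the lasso with $n\asymp p$, it also yields the support size up to $o(p)$ (Miolane and Montanari, 2021; Celentano, Montanari and Wei, 2023). These arguments locate the solution and its subgradient up to a small Euclidean error. The quantities studied here are discontinuous and of smaller order than the dimension, so we compare densities instead.

We compute the density by the Kac–Rice method, which Asgari, Montanari and Saeed (2025) apply to empirical risk minimizers at the level of exponential rates. Joint densities of an estimator and its subgradient appear in Zhou (2014). The vector we study is a version of the debiased estimator (cf. Bellec and Zhang, 2023). Our bounds for fixed designs use the familiar connection between faces and degrees of freedom (Meyer and Woodroofe, 2000).

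**Outline and contributions of the paper.** §2 bounds the support size for fixed designs. §3 presents the comparison inequality (Proposition 2) and applies it to the vector case. §4 treats matrices. It contains the worst-case order $\sqrt{rm}$ with a matching example (Proposition 5) and our main result, the $r^{3/5}m^{2/5}$ law for Gaussian measurements and strong signals (Proposition 7). The proofs are collected in the appendix.

**Notation.** We write $\|\cdot\|_q$ for $\ell_q$-norms of vectors and Schatten norms of matrices, so that $\|\cdot\|_0$ is the support size or the rank. The Hermitian matrices form a real Euclidean space $\mathbb H^m$ of dimension $m^2$. The letter $g$ denotes a standard Gaussian element of the space at hand, and $b$ the smallest non-zero entry or eigenvalue of the target. The projection onto a convex set $A$ is $\Pi_A$, and $\operatorname{prox}_F(v)=\operatorname{argmin}_x\{\frac12\|x-v\|_2^2+F(x)\}$. Asymptotic statements refer to sequences of problems in which all parameters may vary. "With high probability" means with probability tending to one.

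## 2 Support size for fixed designs: basic analysis

Let $R_n(\beta)=\|Y-X\beta\|_2^2/n$, let $\widehat\beta\in\operatorname{argmin}_{\Delta^p}R_n$, and put $\lambda_*=\|\nabla R_n(\beta^*)\|_\infty=2\|X^\top\varepsilon\|_\infty/n$. The following condition is implied by the $\Delta$-RSC (restricted strong convexity) condition of Li et al.

**Condition 1.** There is $\kappa>0$ such that $\|X(\beta-\beta^*)\|_2^2/n\ge\kappa\|\beta-\beta^*\|_2^2$ for all $\beta\in\Delta^p$.

The minimizer need not be unique. We call it *extreme* if it is an extreme point of the set of minimizers.

**Proposition 1.** *Let $X$ be fixed and satisfy Condition 1. Let $\widehat k$ be the largest support size of an extreme minimizer. Then*
$$\mathbf E\,\widehat k\le1+\frac{s\,n\,\mathbf E\lambda_*^2}{\kappa\sigma^2}.$$

If the columns of $X$ have norm at most $\sqrt n$, the bound is $O(1+s\log(p)/\kappa)$. Proposition 3 below shows that orthonormal designs attain the order $s\log p$ when $s\le p^{1-c}$.

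## 3 Gaussian designs

### 3.1 Approach

The comparison inequality does not depend on the geometry of the simplex. Let $F:\mathbb R^N\to\mathbb R\cup\{\infty\}$ be a closed proper convex function with bounded domain, and let
$$\widehat\beta_F\in\operatorname*{argmin}_\beta\ \tfrac12\|Y-X\beta\|_2^2+F(\beta),\qquad \widehat\rho=Y-X\widehat\beta_F.$$
The residual $\widehat\rho$ does not depend on the choice of minimizer. Define
$$\widehat\tau^2=\frac{\sigma^2+\|\widehat\beta_F-\beta^*\|_2^2}{n},\qquad \widehat\alpha=\frac{\|\widehat\rho\|_2}{\widehat\tau},\qquad \widehat g=\frac{\widehat\beta_F-\beta^*}{\widehat\tau}+\frac{X^\top\widehat\rho}{\|\widehat\rho\|_2},$$
the last on the event $\{\widehat\rho\neq0\}$. On that event, the optimality condition $X^\top\widehat\rho\in\partial F(\widehat\beta_F)$ reads
$$\widehat\beta_F=\operatorname{prox}_{F/\widehat\alpha}(\beta^*+\widehat\tau\,\widehat g). \tag{2}$$

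**Proposition 2.** *In model (1), let $X\in\mathbb R^{n\times N}$ have i.i.d. $N(0,1)$ entries and be independent of $\varepsilon$. Almost surely on $\{\widehat\rho\ne0\}$, the minimizer $\widehat\beta_F$ is unique. For every Borel set $E\subseteq\mathbb R^N$ and every $a\ge0$,*
$$\mathbf P(\widehat\alpha>a,\ \widehat g\in E)\ \le\ 4\sqrt{\frac{n}{\max\{1,a\}}}\ \mathbf P(g\in E).$$

The factor depends on neither $N$, $\sigma$ nor $F$, and $E$ needs no regularity. In our applications $\widehat\alpha\gtrsim n$ with high probability. Every property that $g$ has with high probability is then shared by $\widehat g$, including fine properties of the edge of a spectrum.

The reason for this generality is that the curvature of $F$ enters both densities through one set of non-negative coefficients $a_k$. The Gaussian side involves $\sum_k a_k\alpha^k$. In the regression problem, $\alpha^k$ is replaced by a falling factorial. After normalization, the ratio of corresponding terms is a Poisson probability.

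### 3.2 Least squares denoising

In view of (2), we need the support size of a projection, uniformly in the noise level. Put $d=2s\log(p/s)$.

**Proposition 3.** *Let $\|\beta^*\|_0=s=o(p)$ and fix $\zeta\in(0,1)$. With high probability,*
$$\begin{aligned}\|\Pi_{\Delta^p}(\beta^*+\tau g)\|_0&\le(1+\zeta)d&&\text{for all }\tau>0,\\ \|\Pi_{\Delta^p}(\beta^*+\tau g)\|_0&\ge(1-\zeta)d&&\text{for all }\tau>0\text{ with }\tau^2\le sb^2/d.\end{aligned}$$

### 3.3 ERM and convex regularization

Call $\Omega:\Delta^p\to\mathbb R$ a *convex symmetric regularizer* if it is continuous, convex and invariant under permutations of the coordinates. It includes the regularization parameter. It may depend on $n,p,\sigma$ and $\beta^*$, but not on the data. Let $\widehat\beta_\Omega$ minimize $R_n+\Omega$ over $\Delta^p$.

**Proposition 4.** *Let $X$ be Gaussian as in Proposition 2, let $\|\beta^*\|_0=s=o(p)$, and let $n\ge(1+\eta)d$ for a fixed $\eta>0$. Fix $\zeta\in(0,1)$.*

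*(a) With high probability, $\widehat\beta$ is unique and $\|\widehat\beta\|_0\le(1+\zeta)d$.*

*Suppose in addition that $\sigma\sqrt{\log(p/s)/n}=o(b)$.*

*(b) We have $\|\widehat\beta\|_0/d\to1$ in probability, and $\|\widehat\beta-\beta^*\|_2^2=O_{\mathbf P}(\sigma^2d/n)$.*

*(c) For every sequence of convex symmetric regularizers, with high probability,*
$$\|\widehat\beta_\Omega\|_0\ge(1-\zeta)d\qquad\text{or}\qquad\|\widehat\beta_\Omega-\beta^*\|_2^2\ge\tfrac12(n/d)\,sb^2 .$$

Thus the proportion of false positives of ERM tends to one, however large the sample and however small the noise. The second alternative in (c) exceeds the error rate in (b) by an unbounded factor. It also exceeds $sb^2/2$, which is $\|\beta^*\|_2^2/2$ for a target with equal non-zero entries.

## 4 Extension to the matrix case

Now let $Y=\mathcal X(B^*)+\varepsilon$ with $\mathcal X(B)=(\langle X_i,B\rangle)_{i=1}^n$ and $X_i\in\mathbb H^m$. Let $\widehat B$ minimize $R_n(B)=\|Y-\mathcal X(B)\|_2^2/n$ over $\boldsymbol\Delta^m$, and put $\lambda_*=2\|\mathcal X^\star(\varepsilon)\|_\infty/n$. Condition 1 is read with $\boldsymbol\Delta^m$ in place of $\Delta^p$.

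**Fixed designs.** In the standard scaling, $\kappa\asymp1$ and $\mathbf E\lambda_*^2=O(\sigma^2m/n)$. The analysis of Li et al. then gives squared error $O_{\mathbf P}(\sigma^2rm/n)$. The next result determines what these assumptions imply for the rank.

**Proposition 5.** *(a) Let $\mathcal X$ be fixed and satisfy Condition 1. The largest rank $\widehat k$ of an extreme minimizer satisfies*
$$\mathbf E\,\widehat k^2\le1+\frac{r\,n\,\mathbf E\lambda_*^2}{\kappa\sigma^2}.$$
*In the standard scaling, $\widehat k=O_{\mathbf P}(\sqrt{rm})$.*

*(b) Let $r=o(m)$, $n=m^2$ and $b\ge5\sigma\sqrt{m/n}$. There is a design, depending on $B^*$ only through its range, such that $\|\mathcal X(\Phi)\|_2^2/n\ge\|\Phi\|_2^2$ for all $\Phi\in\mathbb H^m$ and $\mathbf E\lambda_*^2=O(\sigma^2m/n)$, and such that with high probability the unique minimizer has rank at least $c\sqrt{rm}$. Here $c>0$ is an absolute constant.*

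The design in (b) measures every entry. One block of side about $\sqrt{rm}$, on which the target vanishes, is measured with higher precision.

**Denoising.** Define
$$d=6rm,\qquad k_*=c_*\,r^{3/5}m^{2/5},\qquad c_*=\frac2{3\pi}\Big(\frac{15\pi}2\Big)^{3/5}\approx1.413 .$$

**Proposition 6.** *Let $\|B^*\|_0=r=o(m)$. For every $\zeta\in(0,1)$ there is $c_\zeta>0$ such that, with high probability,*
$$\begin{aligned}\|\Pi_{\boldsymbol\Delta^m}(B^*+\tau g)\|_0&\le(1+\zeta)k_*&&\text{for all }\tau>0,\\ \|\Pi_{\boldsymbol\Delta^m}(B^*+\tau g)\|_0&\ge(1-\zeta)k_*&&\text{for all }\tau>0\text{ with }\tau^2\le c_\zeta\,rb^2/d.\end{aligned}$$

The exponents come from the trace constraint. In units where the noise spectrum ends at $2$, the projection removes mass about $2r$ from the signal eigenvalues. It recovers this mass from a window of width $w$ at the edge of the noise spectrum. The window holds of order $mw^{3/2}$ eigenvalues, which contribute mass of order $mw^{5/2}$. Hence $w\asymp(r/m)^{2/5}$.

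**Gaussian measurements.** A convex symmetric regularizer is now a continuous convex function $\Omega$ on $\boldsymbol\Delta^m$ that is invariant under unitary conjugation and does not depend on the data. Examples are non-negative multiples of the Schatten norms and of the negative von Neumann entropy. Let $\widehat B_\Omega$ minimize $R_n+\Omega$ over $\boldsymbol\Delta^m$.

**Proposition 7.** *Let the $X_i$ be i.i.d. standard Gaussian in $\mathbb H^m$ and independent of $\varepsilon$. Let $\|B^*\|_0=r=o(m)$ and $n\ge(6+\eta)rm$ for a fixed $\eta>0$. Fix $\zeta\in(0,1)$.*

*(a) With high probability, $\widehat B$ is unique and $\|\widehat B\|_0\le(1+\zeta)k_*$.*

*Suppose in addition that $\sigma\sqrt{m/n}=o(b)$.*

*(b) We have $\|\widehat B-B^*\|_2^2=O_{\mathbf P}(\sigma^2rm/n)$ and*
$$\frac{\operatorname{rank}\widehat B}{r^{3/5}m^{2/5}}\ \longrightarrow\ \frac2{3\pi}\Big(\frac{15\pi}2\Big)^{3/5}\quad\text{in probability.}$$

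*(c) For every sequence of convex symmetric regularizers, with high probability,*
$$\|\widehat B_\Omega\|_0\ge(1-\zeta)k_*\qquad\text{or}\qquad\|\widehat B_\Omega-B^*\|_2^2\ge\tfrac12c_\zeta(n/d)\,rb^2 .$$

The limit in (b) is the same for $n=7rm$ as for $n\gg m^2$. Squared distances in $\boldsymbol\Delta^m$ are at most $2$, so the second alternative in (c) is impossible if $nb^2/m\to\infty$. For example, take a pure state, bounded $\sigma$ and $n/m\to\infty$. Then every convex symmetric regularizer gives rank at least $(c_*-o_{\mathbf P}(1))\,m^{2/5}$.

## 5 Conclusion

The error bounds for ERM under simplex constraints cannot be supplemented by bounds of order $s$ on the support size or of order $r$ on the rank. For Gaussian measurements and strong signals, in the sampling regimes above, the inflation factors are $2\log(p/s)$ and $c_*(m/r)^{2/5}$. Convex symmetric regularization does not reduce them while keeping the error rate. This gives a quantitative reason for the thresholding and non-convex methods of Li et al., especially for matrices.

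Our asymptotics do not cover subsampled Pauli measurements. Also, the design in Proposition 5(b) is not a restricted isometry, and we leave open whether restricted isometries can give a rank of larger order than $r^{3/5}m^{2/5}$.

## Appendix A: Proof of Proposition 1

Let $\delta=\widehat\beta-\beta^*$. Its entries sum to zero and at most $s$ of them are negative, so $\|\delta\|_1\le2\sqrt s\|\delta\|_2$. First-order optimality gives $\|X\delta\|_2^2\le\langle\varepsilon,X\delta\rangle$. Therefore
$$\kappa\|\delta\|_2^2\le\langle\varepsilon,X\delta\rangle/n\le\tfrac12\lambda_*\|\delta\|_1\le\lambda_*\sqrt s\,\|\delta\|_2,$$
and hence $\langle\varepsilon,X\delta\rangle\le ns\lambda_*^2/\kappa$.

The fit $\mu(Y)=X\widehat\beta=\Pi_{X\Delta^p}(Y)$ is the 1-Lipschitz gradient of a convex function. Its Jacobian $D\mu$ exists almost everywhere and is symmetric positive semidefinite. Gaussian integration by parts gives
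$$\mathbf E\operatorname{tr}D\mu(Y)=\sigma^{-2}\,\mathbf E\langle\varepsilon,X\delta\rangle\le\frac{sn\,\mathbf E\lambda_*^2}{\kappa\sigma^2}.$$

Let $\widehat\beta$ be extreme with support size $k$. Let $V$ be the $(k-1)$-dimensional direction space of the face of $\Delta^p$ that contains $\widehat\beta$ in its relative interior. For $v\in V$ and small $|t|$, the point $\widehat\beta+tv$ is feasible. Extremality thus forces $X$ to be injective on $V$.

Optimality makes the residual orthogonal to $XV$. The residual is therefore also normal to $X\Delta^p$ at $\mu(Y)+tXv$, which gives $\mu(Y+tXv)=\mu(Y)+tXv$. So $D\mu(Y)$ is the identity on $XV$, and $\operatorname{tr}D\mu(Y)\ge k-1$. ∎

## Appendix B: Proof of Proposition 2

Substitute $\delta=(\beta-\beta^*)/\sigma$ and $f(\delta)=F(\beta^*+\sigma\delta)/\sigma^2$. This leaves $\widehat g$ and $\widehat\alpha$ unchanged, so we may take $\beta^*=0$ and $\sigma=1$. In this proof $|\cdot|$ is the Euclidean norm.

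**Step 1: uniqueness.** The value $\min_\delta\{\frac12|\varepsilon-X\delta|^2+f(\delta)\}$ is locally Lipschitz in $(X,\varepsilon)$, because $f$ has bounded domain. It is thus differentiable almost everywhere. Fixing $\delta$ at any minimizer gives a smooth majorant that touches the value function. At a point of differentiability, the gradient in $X$ therefore equals $-\widehat\rho\,\delta^\top$ for every minimizer $\delta$. If $\widehat\rho\ne0$, this determines the minimizer $\widehat\delta$.

**Step 2: a parametrization.** For $y\in\mathbb R^N$, put $\delta=\operatorname{prox}_f(y)$ and $z=y-\delta\in\partial f(\delta)$. The proximal map is the 1-Lipschitz gradient of a convex function. For almost every $y$, it has a symmetric Jacobian $J$ with $0\preceq J\preceq I$. For $\ell>0$, set
$$\gamma=\sqrt{1+|\delta|^2},\qquad C=I-\delta\delta^\top/\gamma^2,\qquad w=z/\ell,\qquad\alpha=\sqrt n\,\ell/\gamma,$$
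$$P=J^{1/2}CJ^{1/2},\qquad Q=I-J+J^{1/2}ww^\top J^{1/2}.$$
For every matrix $M$,
$$\det(I-J+MJ)=\det(I-J+J^{1/2}MJ^{1/2}). \tag{3}$$
This follows by conjugation when $J$ is invertible, and by continuity in general.

Define a deterministic, locally Lipschitz map $T(y,\ell)=(x,\xi)\in\mathbb R^N\times\mathbb R$ by
$$x=w+\sqrt n\,\delta/\gamma,\qquad\xi=\ell-\sqrt n\,\gamma+\langle x,\delta\rangle=\ell+\langle w,\delta\rangle-\sqrt n/\gamma .$$
At $\widehat y=\widehat\delta+X^\top\widehat\rho$ and $\widehat\ell=|\widehat\rho|$, we have $x=\widehat g$ and $\alpha=\widehat\alpha$. Expanding the squares gives
$$|x|^2+\xi^2=|w|^2+(\ell+\langle w,\delta\rangle)^2+n-2\alpha. \tag{4}$$

The map $T$ is injective. To see this, given $(x,\xi)=T(y,\ell)$, consider the strictly convex function $q(u)=\sqrt{n(1+|u|^2)}-\langle x,u\rangle+\xi$. It satisfies $q(\delta)=\ell>0$ and $\nabla q(\delta)=-w$. Hence $\delta$ minimizes the convex function $\frac12(q_+)^2+f$. The first summand is strictly convex near $\delta$, so the minimizer is unique. Thus $(x,\xi)$ determines $\delta$, then $\ell$ and $w$, and finally $y$.

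Differentiation yields
$$\ell\,dx=(I-J+\alpha CJ)\,dy-w\,d\ell,\qquad d\xi-\langle\delta,dx\rangle=w^\top J\,dy+d\ell .$$
Taking a Schur complement and using (3), we obtain
$$|\det DT|=\ell^{-N}\det(Q+\alpha P). \tag{5}$$

**Step 3: the data at a fixed $y$.** Let $\rho=\varepsilon-X\delta\sim N(0,\gamma^2I_n)$. Gaussian regression gives $X=-\rho\delta^\top/\gamma^2+\widetilde X$, where $\widetilde X$ is independent of $\rho$ and has i.i.d. $N(0,C)$ rows. Put $\omega=X^\top\rho/|\rho|$. Given $\rho$, we have $\omega\sim N(-|\rho|\delta/\gamma^2,C)$, and
$$X^\top X=\omega\omega^\top+M,$$
where $M$ is independent of $(\rho,\omega)$ and is Wishart with $n-1$ degrees of freedom and covariance $C$.

Since $C^{-1}=I+\delta\delta^\top$ and $\det C=\gamma^{-2}$, the density of $(|\rho|,X^\top\rho)$ at $(\ell,z)$ is
$$p_\delta(\ell,z)=\frac{(\ell/\gamma)^{n-1}\,\ell^{-N}}{2^{n/2-1}\Gamma(n/2)(2\pi)^{N/2}}\exp\Big(-\frac{|w|^2+(\ell+\langle w,\delta\rangle)^2}2\Big). \tag{6}$$

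Write $\det(Q+tP)=\sum_ka_kt^k$. The matrices $P,Q$ are positive semidefinite and $P+Q\succ0$, so one congruence diagonalizes both. In particular, $a_k\ge0$.

A standard $k\times k$ Wishart matrix with $n-1$ degrees of freedom has expected determinant $(n-1)!/(n-1-k)!$ if $k\le n-1$, and zero otherwise. Expanding in principal minors in the diagonalizing coordinates, we get
$$\mathbf E\det(Q+J^{1/2}MJ^{1/2})=\sum_{k\le n-1}a_k\frac{(n-1)!}{(n-1-k)!}\le\Gamma(n)\,\alpha^{1-n}e^\alpha\,\psi(\alpha)\det(Q+\alpha P), \tag{7}$$
where $\psi(\alpha)=\max_{j\ge0}e^{-\alpha}\alpha^j/j!$. Fourier inversion gives
$$\psi(\alpha)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-\alpha(1-\cos t)}\,dt\le\sqrt{\frac{\pi}{8\alpha}} .$$
Hence $\psi(\alpha)\le\max\{1,\alpha\}^{-1/2}$.

**Step 4: the density of the solution.** We claim that for every open $U\subseteq\mathbb R^N\times(0,\infty)$,
$$\mathbf P\big((\widehat y,\widehat\ell)\in U\big)\le\int_Up_\delta(\ell,z)\,\mathbf E\det(Q+J^{1/2}MJ^{1/2})\,dy\,d\ell. \tag{8}$$
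By monotone convergence, we may assume that $U$ has compact closure in $\mathbb R^N\times(0,\infty)$.

Consider the random Lipschitz map $\Lambda(y)=z(y)-X^\top\rho(y)$, whose Jacobian is $I-J+X^\top XJ$. For $v\in\mathbb R^N$, let $\delta_v$ minimize $\frac12|\varepsilon-X\delta|^2+f(\delta)-\langle v,\delta\rangle$. Then $y_v=\delta_v+X^\top(\varepsilon-X\delta_v)+v$ solves $\Lambda(y_v)=v$.

If $\widehat\delta$ is unique, boundedness of the domain and lower semicontinuity give $y_v\to\widehat y$ as $v\to0$. So, almost surely on the event in (8), every sufficiently small $v$ has a preimage $y$ under $\Lambda$ with $(y,|\rho(y)|)\in U$.

Let $B_h$ be the ball of radius $h$ about the origin. Fatou's lemma, the area formula and Tonelli's theorem bound the left side of (8) by
$$\liminf_{h\to0}\frac1{\operatorname{vol}B_h}\int\mathbf E\Big[\mathbf 1\{(y,|\rho(y)|)\in U,\ \Lambda(y)\in B_h\}\,|\det D\Lambda(y)|\Big]dy .$$
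By Step 3 and (3), the expression under the limit is the right side of (8) with $z$ replaced by $z-v$ (also in $w$), averaged over $v\in B_h$. The integrand is continuous in $v$, and it is bounded for $(y,\ell)\in U$ and $|v|\le1$. Dominated convergence proves (8).

**Step 5: comparison.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^{N+1}$. By (4)–(7) and $\ell/\gamma=\alpha/\sqrt n$, the integrand in (8) is at most
$$A_n\,\psi(\alpha)\,\varphi(T(y,\ell))\,|\det DT|,\qquad A_n=\frac{\sqrt{2\pi}\,\Gamma(n)\,e^{n/2}}{2^{n/2-1}\,\Gamma(n/2)\,n^{(n-1)/2}} .$$
In Stirling's formula $\Gamma(t)=\sqrt{2\pi}\,t^{t-1/2}e^{-t+\theta(t)}$, the remainder $\theta$ is decreasing. Therefore
$$A_n=2\sqrt{\pi n}\;e^{\theta(n)-\theta(n/2)}\le4\sqrt n .$$
For open $E$, take $U=\{(y,\ell):x\in E,\ \alpha>a\}$. Since $T$ is injective, the area formula gives
$$\int_U\varphi(T)\,|\det DT|\le\int_{E\times\mathbb R}\varphi=\mathbf P(g\in E).$$
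This proves the proposition for open $E$. Outer regularity of the Gaussian measure extends it to Borel sets. ∎

## Appendix C: Proof of Proposition 3

Let $S$ be the support of $\beta^*$ and let $L=\log(p/s)\to\infty$. Define
$$h(t)=\sum_j(\beta_j^*/\tau+g_j-t)_+-1/\tau,\qquad \mathcal N(t)=\#\{j\notin S:g_j>t\},\qquad H(t)=\sum_{j\notin S}(g_j-t)_+ .$$
The projection has entries $\tau(\beta_j^*/\tau+g_j-\widehat t\,)_+$, where $\widehat t$ is the zero of the non-increasing function $h$. Its support size $k$ therefore satisfies
$$h(t)>0\ \Rightarrow\ k\le\mathcal N(t)+s,\qquad\qquad h(t)<0\ \Rightarrow\ k\ge\mathcal N(t). \tag{9}$$

We have $h(t)=H(t)+\sum_{j\in S}\max\{g_j-t,-\beta_j^*/\tau\}$. Consequently,
$$h(t)\ge H(t)-st-\|g_S\|_1\quad\text{always},\qquad h(t)\le H(t)-st+\|g_S\|_1\quad\text{if }t\le b/\tau. \tag{10}$$
The condition $\tau^2\le sb^2/d$ says that $b/\tau\ge\sqrt{2L}$.

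For fixed $a>0$, choose $t_a$ with $(p-s)\mathbf P(g_1>t_a)=ad$. Gaussian tail estimates give $t_a\sim\sqrt{2L}$. Moreover, $t_a\le\sqrt{2L}$ eventually, because $p\,\mathbf P(g_1>\sqrt{2L})\le s$.

The count $\mathcal N(t_a)$ is binomial with mean $ad\to\infty$, so $\mathcal N(t_a)=(a+o_{\mathbf P}(1))d$. The overshoot of a standard normal variable over a large level $t$ has mean $(1+o(1))/t$ and second moment at most $2/t^2$. Thus $\mathbf EH(t_a)\sim as\sqrt{2L}$ and $\operatorname{Var}H(t_a)=O(s)$. Also $\|g_S\|_1=O_{\mathbf P}(s)$.

At $t=t_a$, both bounds in (10) therefore equal $(a-1+o_{\mathbf P}(1))\,s\sqrt{2L}$, and neither involves $\tau$. Apply (9) with $a=1\pm\zeta/2$, and use $s=o(d)$. ∎

## Appendix D: Proof of Proposition 4

Let $F=n\Omega/2$ on $\Delta^p$ and $F=\infty$ elsewhere. ERM is the case $\Omega=0$.

**Step 1: transfer from $g$ to $\widehat g$.** Let $\mathcal K$ be the normal cone of $\Delta^p$ at $\beta^*$. It contains every vector that equals $t$ on $S$ and is at most $t$ elsewhere. Taking $t=\sqrt{2L}$ gives
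$$\mathbf E\operatorname{dist}(g,\mathcal K)^2\le s(1+2L)+pe^{-L}=(1+o(1))d. \tag{11}$$

We use the following form of Gordon's theorem (Gordon, 1988; Chandrasekaran et al., 2012, §3). If $A$ is a standard Gaussian matrix with $n$ rows and $\mathcal C$ is a closed convex cone with polar $\mathcal C^\circ$, then with probability at least $1-e^{-u^2/2}$,
$$\min_{v\in\mathcal C,\ \|v\|_2=1}\|Av\|_2\ge\sqrt{n-1}-\{\mathbf E\operatorname{dist}(g,\mathcal C^\circ)^2\}^{1/2}-u .$$
Take $A=[-X,\ \varepsilon/\sigma]$ and $\mathcal C=\mathcal K^\circ\times\mathbb R$. The vector $v=(\widehat\beta_F-\beta^*,\sigma)$ lies in $\mathcal C$, and $\widehat\alpha=\sqrt n\,\|Av\|_2/\|v\|_2$. By (11) and $n\ge(1+\eta)d$, there is $c_\eta>0$ such that $\widehat\alpha>c_\eta n$ with high probability.

Proposition 2 now gives uniqueness with high probability. It also shows that, for every sequence of Borel sets,
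$$\mathbf P(g\in E)\to1\quad\Longrightarrow\quad\mathbf P(\widehat g\in E)\to1. \tag{12}$$
In particular, the conclusions of Proposition 3 hold for $\widehat g$. They are uniform in $\tau$, so they apply at the random value $\widehat\tau$.

**Step 2: ERM.** By (2), $\widehat\beta=\Pi_{\Delta^p}(\beta^*+\widehat\tau\widehat g)$. This proves (a).

The projection is non-expansive and maps $\beta^*+\mathcal K$ to $\beta^*$. Hence $\|\widehat\beta-\beta^*\|_2\le\widehat\tau\operatorname{dist}(\widehat g,\mathcal K)$. By (11), Gaussian concentration and (12), we have $\operatorname{dist}(\widehat g,\mathcal K)^2\le(1+\eta/2)d$ with high probability. Then
$$n\widehat\tau^2\le\sigma^2+(1+\eta/2)\,d\,\widehat\tau^2,$$
so $\widehat\tau^2\le C_\eta\sigma^2/n$. The error bound in (b) follows. The signal condition gives $\sigma^2/n=o(sb^2/d)$, so the lower bound of Proposition 3 applies. This proves (b).

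**Step 3: convex symmetric regularizers.** We claim that for all $v$ and all $\alpha>0$,
$$\|\operatorname{prox}_{F/\alpha}(v)\|_0\ge\|\Pi_{\Delta^p}(v)\|_0. \tag{13}$$
Let $x=\operatorname{prox}_{F/\alpha}(v)$, so that $\alpha(v-x)\in\partial F(x)$. By symmetry, the inclusion persists when coordinates $i$ and $j$ are exchanged in both $x$ and $v$. Monotonicity of $\partial F$ gives
$$(x_i-x_j)^2\le(x_i-x_j)(v_i-v_j).$$
If $x_j=0$, then $x_i\le(v_i-v_j)_+$ for all $i$, and so $\sum_i(v_i-v_j)_+\ge1$. Thus $v_j$ does not exceed the threshold of the projection, and $\Pi_{\Delta^p}(v)_j=0$. This proves (13).

If $\widehat\tau^2\le sb^2/d$, then (2), (13) and Step 1 give the first alternative in (c). Otherwise,
$$\sigma^2+\|\widehat\beta_\Omega-\beta^*\|_2^2>(n/d)\,sb^2 .$$
Since $\sigma^2=o((n/d)sb^2)$, this gives the second alternative. ∎

## Appendix E: Proof of Proposition 5

**(a)** For $B\in\boldsymbol\Delta^m$, the matrix $B-B^*$ has trace zero and at most $r$ negative eigenvalues. Hence
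$$\|B-B^*\|_1\le2\sqrt r\,\|B-B^*\|_2. \tag{14}$$
A matrix of rank $k$ lies in the relative interior of a face of $\boldsymbol\Delta^m$ of dimension $k^2-1$. With these two facts, the argument of Appendix A applies unchanged.

**(b)** Put $K=\lceil27\sqrt{rm}\rceil$ and $A=121m/K$. For large $m$, we have $K\le m-r$ and $A\ge1$. Fix a $K$-dimensional subspace $U\subseteq\ker B^*$, and let $\Phi_U$ denote the compression of $\Phi$ to $U$. Identify $\mathbb R^n$ isometrically with $\mathbb H^m$, and define
$$\Sigma\Phi=\Phi+(A-1)\Phi_U,\qquad\mathcal X=\sqrt n\,\Sigma^{1/2}.$$
Then $\Sigma\succeq I$, as required.

Write $\varepsilon=\sigma g$, $\tau=\sigma/\sqrt n$ and $\Xi=\Sigma^{1/2}g=g+(\sqrt A-1)g_U$. Since $\lambda_*=2\tau\|\Xi\|_\infty$ and $AK=121m$, we have $\mathbf E\lambda_*^2=O(\sigma^2m/n)$. The matrix $\Phi=(\widehat B-B^*)/\tau$ maximizes
$$G(\Phi)=\langle\Xi,\Phi\rangle-\tfrac12\langle\Phi,\Sigma\Phi\rangle\quad\text{over }(\boldsymbol\Delta^m-B^*)/\tau .$$

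Let $P$ project onto the range of $B^*$. Let $Q$ project onto the eigenvectors of $g_U$ with eigenvalue at least $\sqrt K$. With high probability,
$$\|g\|_\infty\le3\sqrt m,\qquad\|g_U\|_\infty\le3\sqrt K,\qquad|\langle g,P\rangle|\le r\sqrt m,\qquad\operatorname{tr}Q\ge K/6 .$$
The last bound holds because the semicircle law gives mass $\frac13-\frac{\sqrt3}{4\pi}>\frac16$ to $[1,2]$. We work on this event.

The matrix $\Phi_0=5\sqrt m\,(rQ/\operatorname{tr}Q-P)$ is feasible, since $b\ge5\tau\sqrt m$. It satisfies
$$\langle\Xi,\Phi_0\rangle\ge50rm,\qquad\langle\Phi_0,\Sigma\Phi_0\rangle\le25rm\,(1+6Ar/K)\le50rm .$$
Hence $G(\Phi)\ge25rm$. On the other hand, (14) and $\Phi_U\succeq0$ give
$$G(\Phi)\le6\sqrt{rm}\,\|\Phi\|_2-\tfrac12\|\Phi\|_2^2+33\sqrt m\operatorname{tr}\Phi_U\le18rm+33\sqrt m\operatorname{tr}\Phi_U .$$
Therefore $\operatorname{tr}\Phi_U\ge\frac7{33}r\sqrt m$.

Next, first-order optimality, (14) and $\|\Xi\|_\infty\le36\sqrt m$ give
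$$\langle\Phi,\Sigma\Phi\rangle\le\langle\Xi,\Phi\rangle\le72\sqrt{rm}\,\langle\Phi,\Sigma\Phi\rangle^{1/2}.$$
Thus $\|\Phi_U\|_2^2\le72^2rm/A\le43rK$. Since $\Phi_U=\widehat B_U/\tau$, the Cauchy–Schwarz inequality yields
$$\operatorname{rank}\widehat B\ge\frac{(\operatorname{tr}\Phi_U)^2}{\|\Phi_U\|_2^2}\ge\frac{rm}{1000K}\ge c\sqrt{rm}.\qquad∎$$

## Appendix F: Proof of Proposition 6

We use a consequence of eigenvalue rigidity (Erdős, Yau and Yin, 2012, Theorem 2.2). Let $g$ be standard Gaussian in $\mathbb H^m$. With high probability, $\|g/\sqrt m\|_\infty\le2+m^{-1/2}$ and
$$\sup_t\Big|\#\{\text{eigenvalues of }g/\sqrt m\text{ above }t\}-\frac m{2\pi}\int_t^\infty\sqrt{(4-x^2)_+}\,dx\Big|\le m^{1/10}. \tag{15}$$

Put $W=g/\sqrt m$ and $\Upsilon=B^*/(\tau\sqrt m)+W$. With respect to the range and the kernel of $B^*$, write
$$\Upsilon=\begin{pmatrix}\Theta+W_{11}&W_{12}\\W_{21}&W_{22}\end{pmatrix},\qquad\Theta\succeq\theta I_r,\quad\theta=\frac b{\tau\sqrt m}.$$
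Let $h(t)=\operatorname{tr}(\Upsilon-tI)_+-\operatorname{tr}\Theta$ and $H(t)=\operatorname{tr}(W_{22}-tI)_+$. Let $\mathcal N(t)$ count the eigenvalues of $W_{22}$ above $t$.

The projection equals $\tau\sqrt m\,(\Upsilon-\widehat tI)_+$, where $h(\widehat t\,)=0$. By interlacing, $\Upsilon$ has between $\mathcal N(t)$ and $\mathcal N(t)+r$ eigenvalues above $t$. So (9) holds for the rank, with $r$ in place of $s$.

**Bounds on $h$.** We have $\operatorname{tr}(M)_+=\max_{0\preceq Z\preceq I}\langle Z,M\rangle$. Restricting to block diagonal $Z$ with first block $I_r$ gives, for all $\tau$,
$$h(t)\ge H(t)-rt+\operatorname{tr}W_{11}. \tag{16}$$

For the converse, suppose that $\|W\|_\infty\le3$, $t\le2$ and $u=\theta-5>0$. Then $\Theta+W_{11}-tI\succeq uI$. By a Schur complement,
$$\Upsilon-tI\succeq\begin{pmatrix}0&0\\0&W_{22}-tI-W_{21}W_{12}/u\end{pmatrix}.$$
The trace of the negative part is subadditive, and it is non-increasing in the semidefinite order. Since $\|W_{12}\|_2^2\le9r$, it follows that
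$$\operatorname{tr}(\Upsilon-tI)_-\le\operatorname{tr}(W_{22}-tI)_-+9r/u .$$
Adding $\operatorname{tr}(\Upsilon-tI)-\operatorname{tr}\Theta$ to both sides gives
$$h(t)\le H(t)-rt+\operatorname{tr}W_{11}+\frac{9r}{\theta-5}. \tag{17}$$

**The edge of the spectrum.** For fixed $a>0$, let
$$w_a=a^{2/3}\Big(\frac{15\pi r}{2m}\Big)^{2/5},\qquad t_a=\sqrt{1-r/m}\,(2-w_a).$$
Then $w_a\to0$, $w_a\gtrsim m^{-2/5}$, and $t_a\to2$ from below.

Apply the rigidity statement in dimension $m-r$ to $W_{22}/\sqrt{1-r/m}$. At distance $x\to0$ from its edge, the semicircle density is $(1+o(1))\sqrt x/\pi$. As $k_*\gtrsim m^{2/5}$, we obtain
$$\mathcal N(t_a)=(1+o_{\mathbf P}(1))\frac2{3\pi}mw_a^{3/2}=(a+o_{\mathbf P}(1))k_* .$$
In $H(t_a)=\int_{t_a}^\infty\mathcal N(t)\,dt$, the error from (15) is at most $m^{1/10}(w_a+2m^{-1/2})=o(w_ak_*)$. Hence
$$H(t_a)=(1+o_{\mathbf P}(1))\frac4{15\pi}mw_a^{5/2}=(2a^{5/3}+o_{\mathbf P}(1))\,r .$$
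Also $\operatorname{tr}W_{11}\sim N(0,r/m)$. At $t=t_a$, the right side of (16) is therefore $(2a^{5/3}-2+o_{\mathbf P}(1))r$, and it does not involve $\tau$.

For $a=1+\zeta/2$, this is positive with high probability. The upper bound follows from (9) and $r=o(k_*)$.

For $a=1-\zeta/2$, note that $\tau^2\le c_\zeta rb^2/d$ implies $\theta\ge\sqrt{6/c_\zeta}$. Choose $c_\zeta$ so small that this forces $\theta>5$ and $9/(\theta-5)\le1-a^{5/3}$. Then (17) shows that, with high probability, $h(t_a)<0$ for all such $\tau$. The lower bound follows from (9). ∎

## Appendix G: Proof of Proposition 7

An orthonormal basis of $\mathbb H^m$ turns the model into that of Proposition 2 with $N=m^2$, and we have $n\ge(1+\eta/6)d$. Apart from Proposition 3, Appendix D uses the geometry of the simplex only through (11) and (13). We verify their matrix versions.

For (11), decompose $g$ as in Appendix F and put $t=\|g\|_\infty$. The matrix $Z=\operatorname{diag}(tI_r,g_{22})$ satisfies $Z\preceq tI$ and $\langle Z,B^*\rangle=t$. It therefore belongs to the normal cone $\mathcal K$ at $B^*$.

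By the symmetry $g\mapsto-g$, we have $\mathbf E[t\operatorname{tr}g_{11}]=0$. Rigidity and Gaussian concentration give $\mathbf Et^2\le(4+o(1))m$. Consequently,
$$\mathbf E\operatorname{dist}(g,\mathcal K)^2\le\mathbf E\|g-Z\|_2^2=r^2+r\,\mathbf Et^2+2r(m-r)\le(1+o(1))d .$$

For (13), let $V=U\operatorname{diag}(v)U^H$. For every diagonal unitary matrix $D$, conjugation by $UDU^H$ preserves both $V$ and $F$. It therefore preserves the unique point $\operatorname{prox}_{F/\alpha}(V)$, which must then have the form $U\operatorname{diag}(x)U^H$.

Here $x$ is the proximal point at $v$ of the permutation-invariant function $x\mapsto F(U\operatorname{diag}(x)U^H)/\alpha$. The same reduction applies to the projection. The vector version of (13) thus gives
$$\operatorname{rank}\operatorname{prox}_{F/\alpha}(V)\ge\operatorname{rank}\Pi_{\boldsymbol\Delta^m}(V).$$

Steps 1–3 of Appendix D now apply, with Proposition 6 in place of Proposition 3 and the threshold $c_\zeta rb^2/d$ in place of $sb^2/d$. They give (a), (b) and (c). ∎
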